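\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bD}{\overline{\mathcal{D}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\diver}{\operatorname{div}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Persistence of the initial distribution in the optimal control of the time-fractional Fokker-Planck equation}
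\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the initial distribution is remembered, over a long horizon $T$, by the Mean Field Games system with forward and backward Caputo derivatives of order $\alpha\in(0,1)$. We work on the torus, with nondegenerate diffusion, a class of convex Hamiltonians containing $|p|^\beta+c(x)$ for $\beta\ge2$ and H\"older $c$, and a bounded, monotone and sufficiently smooth coupling. Unless the data are stationary, the ergodic state is approached at the exact rate $T^{-\alpha}$. Besides its ergodic term of order $T^\alpha$, the value function contains a term in $\log T$. Its coefficient is an affine function of the initial density, and we determine when this function vanishes identically. For potential couplings, the initial and terminal data interact in the optimal cost at order $T^{1-2\alpha}$, so they decouple for all data if and only if $\alpha>1/2$. The same formulas, with the same coefficients, hold for the L1 time discretization with any fixed step in $(0,1]$, the space variable being kept continuous.
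\end{abstract}

\begin{description}
\item[{\bf AMS subject classification}:] 35Q89, 35R11, 35B40, 49N80, 65M12.
\item[{\bf Keywords}:] Mean Field Games, Caputo derivative, L1 scheme, turnpike property, logarithmic correction.
\end{description}

\section{Introduction}
Our subject is the behavior, for large $T$, of the system
\begin{equation}\label{eq:mfg}
\begin{cases}
\partial^\alpha_{[t,T)}u-\Delta u+H(x,Du)=f[m]&\text{in }\T^d\times(0,T),\\[3pt]
\partial^\alpha_{(0,t]}m-\Delta m-\diver(mH_p(x,Du))=0&\text{in }\T^d\times(0,T),\\[3pt]
u(T)=\phi,\qquad m(0)=m_0.
\end{cases}
\end{equation}
The probability density $m_0$ and the terminal cost $\phi$ do not depend on $T$. With $\alpha\in(0,1)$ and $k_\alpha(t)=t^{-\alpha}/\Gamma(1-\alpha)$, the Caputo derivatives are
\[
\partial^\alpha_{(0,t]}m=\frac d{dt}\int_0^tk_\alpha(t-s)(m(s)-m_0)\,ds,\qquad
\partial^\alpha_{[t,T)}u=-\frac d{dt}\int_t^Tk_\alpha(s-t)(u(s)-\phi)\,ds .
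\]
When $f$ has a primitive, \eqref{eq:mfg} is the optimality system of a control problem for the time-fractional Fokker-Planck equation \cite{tang}, whose optimal cost we denote by $J_T(m_0,\phi)$. Camilli, Duisembay and Tang \cite{cdt} discretized \eqref{eq:mfg} by an L1 scheme in which the two discrete time derivatives are adjoint, and studied its convergence on a fixed horizon.

For $\alpha=1$ one has the system of Lasry and Lions \cite{ll}. If $f$ is monotone, its solution $(u^T,m^T)$ forgets the data quickly. The pair $(Du^T,m^T)$ stays within $C(e^{-\gamma t}+e^{-\gamma(T-t)})$ of an ergodic state $(D\bar u,\bar m)$, which is known as the turnpike property, and $u^T-\bar\lambda(T-t)$ converges as $T\to\infty$, where $\bar\lambda$ is the ergodic constant \cite{cllp,cp,cip}. In particular the effect of $m_0$ on the value function is bounded in $T$. The exponential turnpike also holds for diffusions which are fractional in space \cite{ejp}.

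With a Caputo derivative, decay like $t^{-\alpha}$ is known for initial value problems \cite{vz} and for their discretizations \cite{ws}. The large time behavior of a single first order Hamilton-Jacobi equation is studied in \cite{lty}. Polynomial turnpike estimates for other control problems are surveyed in \cite{tz}. Tang and Camilli \cite{tc} suggest studying the long time behavior of a different time-fractional game, built on Riemann-Liouville derivatives. We know of no long time result for \eqref{eq:mfg} or for the scheme of \cite{cdt}.

In \eqref{eq:mfg} the two data act at every time, as sources of size $t^{-\alpha}$ and $(T-t)^{-\alpha}$. We therefore ask: \emph{is the effect of $m_0$ on the value function still bounded, and does its effect on the optimal cost become independent of $\phi$?} Under the assumptions (H1)--(H3), (F1)--(F4) below, which require a convex $H$, a bounded monotone $f$ and some smoothness, we prove that as $T\to\infty$
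\begin{align}
(Du^T,m^T)(\xi T)&=(D\bar u,\bar m)+T^{-\alpha}\big(k_\alpha(\xi)Z_0+k_\alpha(1-\xi)Z_1+o(1)\big),\quad 0<\xi<1,\label{eq:i1}\\
u^T(x,t)&=\frac{\bar\lambda\,T^\alpha}{\Gamma(1+\alpha)}+\kappa_0\,\frac{\sin\pi\alpha}{\pi}\,\log T+u^\infty(x,t)+o(1),\quad t\text{ fixed}.\label{eq:i2}
\end{align}
The profiles $Z_0=(Dv_0,\mu_0)$, $Z_1$ and the number $\kappa_0$ come from a linear elliptic system which does not involve $\alpha$. The pair $(Z_0,\kappa_0)$ is affine in $m_0$, and $Z_1$ is affine in $\phi$. We give a necessary and sufficient condition for $\kappa_0$ to vanish identically. When it fails, as in simple examples, the answer to the first question is negative. For potential couplings we also prove
\begin{equation}\label{eq:i3}
\begin{split}
&J_T(m_0,\phi)-J_T(m_0,\phi')-J_T(m_0',\phi)+J_T(m_0',\phi')\\
&\qquad=\frac{T^{1-2\alpha}}{\Gamma(2-2\alpha)}\Big(\int_{\T^d}(\mu_0-\mu_0')(\phi-\phi')\,dx+o(1)\Big),
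\end{split}
\end{equation}
so the answer to the second question is positive exactly for $\alpha>1/2$. The three formulas hold, with the same $Z_0,Z_1,\bar\lambda,\kappa_0$, for the time discretization of \cite{cdt} with any fixed step $\tau\le1$. No smallness of the data is assumed.

The classical proofs apply the Lasry-Lions identity on subintervals of $(0,T)$. Here memory terms cross both ends of any subinterval. We use the identity only on the whole horizon, where it yields an $L^2$ estimate, and then localize this estimate by commutators. Passing in this way from $L^2$ to $L^\infty$ and to weighted bounds is an idea from noncommutative Wiener lemmas \cite{jaf,sj}, and conjugation by exponential weights is used for turnpike estimates in \cite{gss}. We arrange the argument so that it applies directly to the difference of two nonlinear solutions. The outcome is a stability estimate with Mittag-Leffler weights, with constants which are uniform in $T$, in $\tau$ and as $\alpha\uparrow1$.

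Section \ref{sec:scheme} puts the system and the scheme in a common form. Stability and existence are proved in Section \ref{sec:wp}, and \eqref{eq:i1}--\eqref{eq:i3} in Section \ref{sec:conv}. Section \ref{sec:ex} gives examples and Section \ref{sec:disc} lists what remains open. Two lemmas are proved in the Appendix.

\section{The scheme and preliminary results}\label{sec:scheme}
We write $\|\cdot\|_q$ and $\la\cdot,\cdot\ra$ for the $L^q$ norm and the $L^2$ product on $\T^d$, and $\|\cdot\|_{L^q}$ for the norm on $\T^d\times(0,T)$. Let $\cK$ be the set of bounded probability densities on $\T^d$. We always take $m_0\in\cK$, $\phi\in W^{1,\infty}(\T^d)$, and assume:
\begin{itemize}
\item[(H1)] $H$ is locally H\"older continuous, it is convex and $C^2$ in $p$, and $H_p$, $H_{pp}$ are continuous.
\item[(H2)] $|H(x,p)-H(x',p)|\le C_H(1+|p|)$ for some $C_H>0$.
\item[(F1)] $f$ maps $\cK$ into a bounded subset of $L^\infty(\T^d)$, and H\"older densities to H\"older functions.
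\item[(F2)] $\la f[m]-f[m'],m-m'\ra\ge0$ for $m,m'\in\cK$.
\item[(F3)] On $L^\infty$-bounded subsets of $\cK$, $f$ is Lipschitz from $L^q$ to $L^q$ for $q=2$ and $q=\infty$.
\end{itemize}
We fix $\alpha_0\in(0,1)$ and let $\alpha\in[\alpha_0,1)$.

Let $\tau\in[0,1]$. If $\tau=0$, set $k=k_\alpha$. If $\tau>0$, let $T=N\tau$ and let $k$ be equal, on each cell $[j\tau,(j+1)\tau)$, to the average of $k_\alpha$, namely
\[
k^j=\frac{(j+1)^{1-\alpha}-j^{1-\alpha}}{\Gamma(2-\alpha)\tau^\alpha}.
\]
In both cases $k(t)\le t^{-\alpha}/\Gamma(2-\alpha)$, and we set $k=0$ for $t<0$. Let $\cD$, $\bD$ be the forward and backward Caputo derivatives with $k$ in place of $k_\alpha$. We study
\begin{equation}\label{eq:sys}
\begin{cases}
\bD u-\Delta u+H(x,Du)=f[m],&u(T)=\phi,\\[3pt]
\cD m-\Delta m-\diver(mH_p(x,Du))=0,\qquad&m(0)=m_0,
\end{cases}
\end{equation}
where the conditions on the right specify the data entering $\bD$ and $\cD$.

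For $\tau>0$, unknowns, coefficients and weights are constant on the cells, and formulas are read away from the nodes. If $u=U^n$ and $m=M^{n+1}$ on $[n\tau,(n+1)\tau)$, then on this cell
\begin{equation}\label{eq:L1}
\begin{aligned}
\cD m&=k^0M^{n+1}-\sum_{j=1}^{n}(k^{j-1}-k^j)M^{n+1-j}-k^nm_0,\\
\bD u&=k^0U^{n}-\sum_{j=1}^{N-1-n}(k^{j-1}-k^j)U^{n+j}-k^{N-1-n}\phi .
\end{aligned}
\end{equation}
Thus \eqref{eq:sys} is exactly the time discretization of \cite{cdt}, including its pairing of $U^n$ with $M^{n+1}$. We denote by $\hat t$ the midpoint of the cell containing $t$, and set $\hat t=t$ if $\tau=0$.

A \emph{solution} is a pair with $u,Du,m$ bounded and $m(t)\in\cK$, for which the two equations, integrated over $(t,T)$ and $(0,t)$ respectively, hold in the sense of distributions. Linear problems are understood in the same way. For $\tau=0$ the Fourier coefficients of a solution are continuous in time, by Lemma \ref{le:kernel}(i) below. Hence the $L^\infty(\T^d)$ bounds that we prove for almost every $t$ hold for every $t$.

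Let $(S_r)_{r\ge0}$ be the driftless subordinator whose L\'evy measure gives mass $k(t)$ to $(t,\infty)$. It is $\alpha$-stable for $\tau=0$, and a compound Poisson process on $\tau\Z$ for $\tau>0$. For $\lambda\ge0$ set
\[
\sigma_t=\inf\{r:S_r>t\},\quad \rho_\lambda=\int_0^\infty e^{-\lambda r}\,\PP(S_r\in\cdot)\,dr,\quad e_\lambda(t)=\E\, e^{-\lambda\sigma_t},\quad\Theta(t)=\rho_0([0,t]).
\]
For $\tau=0$ we have $e_\lambda(t)=E_\alpha(-\lambda t^\alpha)$, with $E_\alpha$ the Mittag-Leffler function. Densities of measures in time are taken with respect to Lebesgue measure if $\tau=0$, and to $\tau\sum_j\delta_{j\tau}$ if $\tau>0$.

\begin{lemma}\label{le:kernel}
The following properties hold.
\begin{enumerate}
\item[(i)] $\rho_\lambda*(k+\lambda)=1$ on $(0,\infty)$, and the scalar problem $\cD y+\lambda y=g$, $y(0)=y_0$, has the unique solution $\rho_\lambda*(g+ky_0)$. Moreover $e_\lambda(t)=\rho_\lambda*k(t)=1-\lambda\rho_\lambda([0,t])$, and the law of $\sigma_t$ is $\E[k(t-S_r)]\,dr$.
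\item[(ii)] $\Theta(t)\le8t^\alpha$ for $t\ge\tau$, and $e_\lambda(t)\le2t^{-\alpha}/\lambda$ for $t,\lambda>0$.
\item[(iii)] $e_\lambda(t+s)\ge e_\lambda(t)e_\lambda(s)$.
\item[(iv)] The density of $\rho_\lambda$ is nonincreasing.
\item[(v)] For fixed $\alpha,\tau$ and $t\to\infty$, the density of $\rho_0$ is $t^{\alpha-1}/\Gamma(\alpha)+O(t^{\alpha-2})$, and $\Theta(t)=t^\alpha/\Gamma(1+\alpha)+O(t^{\alpha-1})$.
\end{enumerate}
\end{lemma}
The proof is in the Appendix.

We next recall classical parabolic estimates. Fix $K\ge1$. Given a Borel field $\tilde b(x,s)$ with $|\tilde b|\le2K$, let $P_rw$ and $Q_rw$ be the values at $s=0$ of the solutions of
\[
-\partial_sY-\Delta Y+\tilde b\cdot DY=0\quad\text{and}\quad-\partial_sY-\Delta Y-\diver(\tilde bY)=0,\qquad Y(r)=w .
\]
The operator $Q_r$ preserves positivity and mass. There are $C,\omega>0$, depending only on $K$ and $d$, and $C_\delta$, depending also on $\delta>0$, such that for $q\in\{2,\infty\}$
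\begin{gather}
\|DP_rh\|_q+\|Q_r\diver G\|_q\le Cr^{-1/2}e^{-2\omega r}\|(G,h)\|_q,\label{eq:p1}\\
\|DP_rh\|_\infty+\|Q_r\diver G\|_\infty\le C_\delta\, e^{-2\omega r}\|(G,h)\|_2\qquad(r\ge\delta),\label{eq:p2}\\
\|DP_r\psi\|_\infty\le Ce^{-2\omega r}\|D\psi\|_\infty,\qquad\|Q_r\eta\|_\infty\le Ce^{-2\omega r}\|\eta\|_\infty+C|\la\eta,1\ra|.\label{eq:p3}
\end{gather}
For bounded $r$ these are the smoothing estimates given by Duhamel's formula. The decay holds because the kernel of $P_1$ is bounded below by a positive constant depending only on $K,d$ \cite{ar}. Each unit of time therefore contracts the oscillation under $P$ and, by duality, the $L^1$ norm of functions of zero mean under $Q$.

The next lemma transfers these estimates to the linear problems
\begin{equation}\label{eq:lin}
\bD v-\Delta v+b\cdot Dv=h,\ \ v(T)=\psi;\qquad\cD\mu-\Delta\mu-\diver(b\mu)=\diver G,\ \ \mu(0)=\eta .
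\end{equation}
It is a version of Kolokoltsov's chronological Feynman-Kac formula \cite{kol}. The Appendix gives a proof for measurable drifts. Functions on $(0,T)$ are extended by zero.

\begin{lemma}\label{le:rep}
Let $|b|\le2K$, let $G,h,\eta$ be bounded and $\psi$ Lipschitz. The problems \eqref{eq:lin} have unique solutions with $v,Dv,\mu$ bounded, given by
\begin{equation}\label{eq:rep}
\begin{aligned}
v(t)&=\E\Big[P_{\sigma_{T-t}}\psi+\int_0^{\sigma_{T-t}}P_rh(t+S_r)\,dr\Big],\\
\mu(t)&=\E\Big[Q_{\sigma_t}\eta+\int_0^{\sigma_t}Q_r\diver G(t-S_r)\,dr\Big].
\end{aligned}
\end{equation}
Here $P$ has the drift $\tilde b(s)=b(t+S_s)$ and $Q$ has the drift $\tilde b(s)=b(t-S_s)$. Moreover
\begin{equation}\label{eq:dual}
\int_0^T\big(\la\mu,h\ra+\la G,Dv\ra+k(T-t)\la\mu,\psi\ra\big)\,dt=\int_0^Tk(t)\la v,\eta\ra\,dt .
\end{equation}
\end{lemma}

For $y=(G,h)$, define $\cR y=(Dv,\mu)$, where $v,\mu$ solve \eqref{eq:lin} with $\psi=\eta=0$. By \eqref{eq:dual}, $\cR$ is skew-symmetric:
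\begin{equation}\label{eq:skew}
\int_0^T\la y,\cR y\ra\,dt=0 .
\end{equation}
Let $\nu$ be the sum of the measure
\begin{equation}\label{eq:nu}
\nu_+=\int_0^\infty r^{-1/2}e^{-\omega r}\,\PP(S_r\in\cdot)\,dr=\int_\omega^\infty\lambda\rho_\lambda\,\frac{d\lambda}{\lambda\sqrt{\pi(\lambda-\omega)}}
\end{equation}
and of its reflection about $0$. By \eqref{eq:p1} and \eqref{eq:rep}, for $q\in\{2,\infty\}$ and any bounded scalar function $\chi(t)$,
\begin{align}
\|\cR y(t)\|_q&\le C\int\|y(t+s)\|_q\,\nu(ds),\label{eq:dom}\\
\|\chi(t)\cR y(t)-\cR(\chi y)(t)\|_q&\le C\int|\chi(t+s)-\chi(t)|\,\|y(t+s)\|_q\,\nu(ds).\label{eq:comm}
\end{align}
Formula \eqref{eq:nu} writes $\nu_+$ as a mixture, with finite total weight, of the probability measures $\lambda\rho_\lambda$, whose tails are $e_\lambda$. So Lemma \ref{le:kernel}(ii) gives
\begin{equation}\label{eq:tail}
\nu(\{|s|\ge t\})\le C(1+t)^{-\alpha},\qquad\int\min\{1,|s|/L\}\,\nu(ds)\le CL^{-\alpha_0}\quad(L\ge1),
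\end{equation}
with $C=C(K,d,\alpha_0)$. By (iv), the density of $\nu$ is then at most $C|s|^{-1-\alpha}$. When $\alpha$ is fixed we may take $\alpha_0=\alpha$.

\section{Well posedness, uniformly in the horizon}\label{sec:wp}

\subsection{Stability and uniqueness}
Let $|b|\le K$. We call a pair of bounded functions $y=(G,h)$, $z=(p,\mu)$ \emph{admissible} if there is a field $b'$ with $|b'|\le K$ such that, for almost every $t$ and $q\in\{2,\infty\}$,
\begin{equation}\label{eq:adm}
\|h+b'\cdot p\|_q\le K\|\mu\|_q,\qquad|G|\le K|p|,\qquad\|G\|_2^2\le K\la y,z\ra .
\end{equation}
Then $\|y(t)\|_q\le C\|z(t)\|_q$. The point of the definition is that $(\chi y,\chi z)$ is again admissible for every bounded scalar function $\chi(t)$.

A weight $w$ on $(0,T)$, bounded above and away from zero, is called \emph{$\eps$-slow} if
\[
\int_{\{0<t+s<T\}}|w(t+s)-w(t)|\,\nu(ds)\le\eps\,w(t),\qquad0<t<T .
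\]
This property is preserved by positive linear combinations and by the reflection $t\mapsto T-t$.

\begin{proposition}\label{pr:main}
There are $C,\eps_0>0$, depending only on $K,d,\alpha_0$, such that every admissible pair and every $\eps_0$-slow weight satisfy
\[
\|z/w\|_{L^\infty}\le C\|(z-\cR y)/w\|_{L^\infty}.
\]
\end{proposition}
\begin{proof}
Set $g=(g_1,g_2)=z-\cR y$.

\emph{Step 1: the $L^2$ estimate.} By \eqref{eq:adm} and \eqref{eq:skew},
\[
\|G\|_{L^2}^2\le K\int_0^T\la y,g\ra\,dt\le C\|z\|_{L^2}\|g\|_{L^2}.
\]
The second component of $\cR y$ depends only on $G$, so \eqref{eq:dom} gives $\|\mu\|_{L^2}\le\|g\|_{L^2}+C\|G\|_{L^2}$. Write the first component as $Dv=p-g_1$. Then $v$ solves the backward problem with drift $b+b'$, zero datum and source $(h+b'\cdot p)-b'\cdot g_1$. Applying \eqref{eq:dom} with this drift, we get $\|p\|_{L^2}\le C\|\mu\|_{L^2}+C\|g\|_{L^2}$. The three inequalities together give
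\begin{equation}\label{eq:L2}
\|z\|_{L^2}\le C\|z-\cR y\|_{L^2}.
\end{equation}

\emph{Step 2: localization.} For $L\ge1$ let $\cN^2=\sup_{t_0\in\R}\int_{t_0-L}^{t_0+L}\|z(t)\|_2^2\,dt$. Given $t_0$, set $\chi(t)=\min\{1,(3-|\hat t-t_0|/L)^+\}$. This function equals $1$ for $|t-t_0|\le L$ and vanishes for $|t-t_0|\ge4L$. For $s$ in the support of $\nu$, the difference $\chi(\cdot+s)-\chi$ is bounded by $\min\{1,|s|/L\}$ and is supported in two intervals of length $8L$. We apply \eqref{eq:L2} to $(\chi y,\chi z)$ and use \eqref{eq:comm}, Minkowski's inequality and \eqref{eq:tail}:
\[
\|\chi z\|_{L^2}\le C\|\chi g\|_{L^2}+C\|\chi\cR y-\cR(\chi y)\|_{L^2}\le C\sqrt L\,\|g\|_{L^\infty}+CL^{-\alpha_0}\cN .
\]
Taking the supremum in $t_0$ and fixing $L$ large, we obtain $\cN\le C\|g\|_{L^\infty}$.

\emph{Step 3: the $L^\infty$ estimate.} Split the integrals in \eqref{eq:rep} at $r=\delta$. By \eqref{eq:p1} and \eqref{eq:p2},
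\[
\|z(t)\|_\infty\le\|g\|_{L^\infty}+C\sqrt\delta\,\|z\|_{L^\infty}+C_\delta\sum_\pm\int\|z(t\pm s)\|_2\,\rho_\omega(ds).
\]
For $\eps\in(0,1)$, the last integrals are at most $C\eps^{\alpha_0}\|z\|_{L^\infty}+C_\eps\cN$. If $\tau>\eps$, this holds because $\|z(t)\|_2\le\eps^{-1/2}\cN$ for all $t$. If $\tau\le\eps$, Lemma \ref{le:kernel}(ii) shows that $\rho_\omega$ has mass at most $C\eps^{\alpha_0}$ outside $(\eps,1/\eps]$, and by (iv) its density on this interval is at most $1/(\omega\eps)$. Choosing first $\delta$ and then $\eps$ small, we conclude that $\|z\|_{L^\infty}\le C\|g\|_{L^\infty}$.

\emph{Step 4: weights.} Apply Step 3 to $(y/w,z/w)$ and use \eqref{eq:comm} with $\chi=1/w$. This gives $\|z/w\|_{L^\infty}\le C\|g/w\|_{L^\infty}+C\eps_0\|z/w\|_{L^\infty}$, and the last term is absorbed for small $\eps_0$.
\end{proof}

\begin{lemma}\label{le:weights}
(i) If $\gamma>0$ is small enough, depending only on $K,d,\alpha_0$, then $e_\gamma$ is $\eps_0$-slow.

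(ii) If $0<\alpha'\le1+\alpha$ and $L$ is large enough, independently of $T$, then $(L+\hat t)^{-\alpha'}$ is $\eps_0$-slow.
\end{lemma}
\begin{proof}
(i) Let $\gamma\le\min\{1,\omega/2\}$. The function $e_\gamma$ is nonincreasing. For $s\ge0$, Lemma \ref{le:kernel}(i)--(iii) gives
\[
1-\frac{e_\gamma(t+s)}{e_\gamma(t)}\le1-e_\gamma(s)\le\min\{1,\gamma\Theta(s)\}\le\min\{1,8\gamma(1+s)\}.
\]
By \eqref{eq:tail}, positive shifts contribute at most $C\gamma^{\alpha_0}e_\gamma(t)$. For negative shifts we use the resolvent identity $(\lambda-\gamma)\rho_\lambda*e_\gamma=e_\gamma-e_\lambda$. For $\lambda\ge\omega$ it yields
\begin{align*}
\lambda\int_{[0,t]}\big(e_\gamma(t-s)-e_\gamma(t)\big)\rho_\lambda(ds)
&=\frac\gamma{\lambda-\gamma}e_\gamma(t)-e_\lambda(t)\Big(\frac\lambda{\lambda-\gamma}-e_\gamma(t)\Big)\le\frac{2\gamma}\omega e_\gamma(t).
\end{align*}
By \eqref{eq:nu}, negative shifts contribute at most $C\gamma e_\gamma(t)$.

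(ii) Call the weight $w$ and let $X=L+\hat t$. For $s\ge-X/2$ we have $|w(t+s)/w(t)-1|\le C\min\{1,|s|/X\}$, whose integral is at most $CL^{-\alpha_0}$. For $s<-X/2$ the density of $\nu$ is at most $CX^{-1-\alpha}$. The integral of $w(t+s)/w(t)$ over these shifts is therefore at most
\[
CX^{\alpha'-1-\alpha}\int_L^Xr^{-\alpha'}dr\le C\int_L^\infty r^{-1-\alpha}dr\le CL^{-\alpha}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:stab}
Let $(u_i,m_i)$, $i=1,2$, solve \eqref{eq:sys} with data $(\phi_i,m_{0,i})$, and suppose $|Du_i|,m_i\le R$. There are $C,\gamma>0$, depending only on $R,H,f,d,\alpha_0$, such that
\begin{align*}
&\|Du_1(t)-Du_2(t)\|_\infty+\|m_1(t)-m_2(t)\|_\infty\\
&\qquad\le Ce_\gamma(t)\|m_{0,1}-m_{0,2}\|_\infty+Ce_\gamma(T-t)\|D\phi_1-D\phi_2\|_\infty .
\end{align*}
In particular, the solution of \eqref{eq:sys} is unique.
\end{theorem}
\begin{proof}
Set $v=u_1-u_2$, $p=Dv$, $\mu=m_1-m_2$, $b=H_p(x,Du_2)$ and
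\[
B_{ij}=H(x,Du_i)-H(x,Du_j)-H_p(x,Du_j)\cdot(Du_i-Du_j)\ge0 .
\]
Then $(v,\mu)$ solves \eqref{eq:lin} with $\psi=\phi_1-\phi_2$, $\eta=m_{0,1}-m_{0,2}$ and
\begin{equation}\label{eq:y}
G=m_1\big(H_p(x,Du_1)-b\big),\qquad h=f[m_1]-f[m_2]-B_{12}.
\end{equation}
We check that $y=(G,h)$, $z=(p,\mu)$ is admissible for $K$ large. We have $B_{12}=b'\cdot p$ with $b'=\int_0^1H_p(x,Du_2+sp)\,ds-b$, so the first two conditions follow from (F3) and (H1). The computation of Lasry and Lions gives
\[
\la y,z\ra=\la f[m_1]-f[m_2],\mu\ra+\la m_2,B_{12}\ra+\la m_1,B_{21}\ra\ge\la m_1,B_{21}\ra .
\]
Let $\Lambda>0$ bound $H_{pp}$ on the ball of radius $3R$. The convex function $q\mapsto H(x,q)-H_p(x,Du_1)\cdot q$ is minimal at $Du_1$. A gradient step of size $1/\Lambda$ from $Du_2$ stays in that ball and lowers the function by at least $|H_p(x,Du_1)-b|^2/(2\Lambda)$. This amount is thus at most $B_{21}$. Hence $|G|^2\le2\Lambda R\,m_1B_{21}$, which proves the third condition.

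Since $\eta$ has zero mean, \eqref{eq:rep} and \eqref{eq:p3} give
\[
\|(z-\cR y)(t)\|_\infty\le Ce_\omega(t)\|\eta\|_\infty+Ce_\omega(T-t)\|D\psi\|_\infty .
\]
Take $\gamma\le\omega$ as in Lemma \ref{le:weights}, and apply Proposition \ref{pr:main} with $w=e_\gamma(t)\|\eta\|_\infty+e_\gamma(T-t)\|D\psi\|_\infty$, or with $w=1$ if this vanishes. For equal data we get $z=0$, hence $h=0$ and $v=0$.
\end{proof}

\subsection{Existence}
We also need the ergodic system
\begin{equation}\label{eq:erg}
\bar\lambda-\Delta\bar u+H(x,D\bar u)=f[\bar m],\qquad-\Delta\bar m-\diver(\bar mH_p(x,D\bar u))=0,
\end{equation}
with $\bar u$ Lipschitz, $\bar m\in\cK$ and $\la\bar u,1\ra=0$.

\begin{theorem}\label{th:ex}
If $\|m_0\|_\infty,\|D\phi\|_\infty\le R_0$, then \eqref{eq:sys} has a solution with $|Du|,m\le R$, where $R$ depends only on $R_0,H,f,d$. System \eqref{eq:erg} has a unique solution, and $\bar m$ is continuous and positive.
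\end{theorem}
\begin{proof}
Let $\ell(r)=C_1(1-e^{-C_Hr})$, with $C_1$ so large that
\[
\ell'(\sqrt d)\ge R_0,\qquad3C_H\ell'(\sqrt d)>C_H+2\sup_{m\in\cK}\|f[m]\|_\infty .
\]
Let $\Pi$ be the projection of $\R^d$ onto the ball of radius $\ell'(0)$.

Assume first $\tau>0$. To a pair $(p,m)$, continuous in $x$ and with $m(t)\in\cK$, associate $(Du,\tilde m)$, where
\[
\bD u-\Delta u=f[m]-H(x,\Pi p),\qquad\cD\tilde m-\Delta\tilde m-\diver(\tilde mH_p(x,\Pi p))=0,
\]
with data $\phi,m_0$. By \eqref{eq:rep} and \eqref{eq:p3}, $\tilde m(t)\in\cK$ and $\tilde m\le CR_0$. Elliptic regularity bounds the finitely many values of $(Du,\tilde m)$ in $W^{1,q}(\T^d)$ for every $q<\infty$. The map thus has relatively compact range in the uniform norm, and it is continuous by uniqueness for the linear problems. Schauder's theorem gives a fixed point. By (H1) and (F1), $U^n\in C^2(\T^d)$ for $n<N$.

We remove $\Pi$ by the method of Ishii and Lions \cite{il}. Set $U^N=\phi$, and suppose that $U^n(x)-U^n(x')-\ell(|x-x'|)$ has a positive maximum over $n\le N$ and $x,x'\in\R^d$. At a maximum point $0<|x-x'|\le\sqrt d$ by periodicity, and $n<N$ by the choice of $C_1$. There $\bD u(x)\ge\bD u(x')$ by \eqref{eq:L1}, and the two gradients coincide and have length $\ell'$. Move $x,x'$ in opposite directions along $x-x'$, and together in the orthogonal directions. This gives
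\[
\Delta U^n(x)-\Delta U^n(x')\le4\ell''=-4C_H\ell'.
\]
Subtracting the equations and using (H2), we find $4C_H\ell'\le C_H(1+\ell')+2\sup\|f\|_\infty$, a contradiction. So $|Du|\le\ell'(0)$, and $(u,m)$ solves \eqref{eq:sys}.

For the continuous problem we let $\tau=T/N\to0$. Put $\lambda=4\pi^2|j|^2$, $j\in\Z^d$. By Lemma \ref{le:kernel}(i), the $j$-th Fourier coefficient of $m$, or of $u$ after time reversal, is a constant plus $\rho_\lambda*g$, with $g$ bounded uniformly in $\tau$. By (iv) and (ii),
\[
|\rho_\lambda*g(t)-\rho_\lambda*g(t')|\le2\Theta(|t-t'|+\tau)\sup|g|\le16(|t-t'|+\tau)^\alpha\sup|g| .
\]
So all Fourier coefficients converge uniformly in time along a subsequence. Since $\rho_\lambda$ has mass $1/\lambda$, the modes $|j|>j_0$ of $(Du,m)$ have $L^2$ norm at most $C_T/j_0$, plus $\sqrt T$ times the norm of the same modes of $(D\phi,m_0)$. Hence $(u,Du,m)$ converges in $L^2$. Also $k\to k_\alpha$ in $L^1(0,T)$. By the uniform bounds and (F3), we can pass to the limit in the integrated equations.

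The same fixed point and gradient bound apply to \eqref{eq:erg}. Now $u$ and a constant $\lambda$ solve $\lambda-\Delta u=f[m]-H(x,\Pi p)$, and $\tilde m$ is the invariant density of the drift, which is continuous and positive. Finally, $(\bar u+\bar\lambda\Theta(T-t),\bar m)$ solves \eqref{eq:sys} with data $(\bar u,\bar m)$. Uniqueness for \eqref{eq:erg} follows from Theorem \ref{th:stab} at $t=T/2$, as $T\to\infty$.
\end{proof}

\section{Convergence for long horizons}\label{sec:conv}
We fix the data and denote the solution of \eqref{eq:sys} by $(u^T,m^T)$. We set
\[
z^T=(Du^T-D\bar u,\ m^T-\bar m).
\]

\subsection{The turnpike and its first correction}
\begin{proposition}\label{pr:turn}
There are $C,\gamma>0$, independent of $T<T'$, of $\tau\in[0,1]$ and of $\alpha\in[\alpha_0,1)$, such that for $0<t<T$
\[
\|z^T(t)\|_\infty\le C\big(e_\gamma(t)+e_\gamma(T-t)\big),\qquad\|z^T(t)-z^{T'}(t)\|_\infty\le Ce_\gamma(T-t).
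\]
In particular, for fixed $t$, $z^T(t)$ converges in $L^\infty(\T^d)$ as $T\to\infty$.
\end{proposition}
\begin{proof}
The first bound follows from Theorems \ref{th:stab} and \ref{th:ex}, by comparison with $(\bar u+\bar\lambda\Theta(T-t),\bar m)$.

For the second, take $(u_1,m_1)=(u^T,m^T)$ and $(u_2,m_2)=(u^{T'},m^{T'})$ in the proof of Theorem \ref{th:stab}. The pair $(y,z)$ is still admissible on $(0,T)$. Represent each $u_i$ by \eqref{eq:rep} on its own horizon, with the drift $b=H_p(x,Du_2)$ and the bounded source $h_i=f[m_i]-H(x,Du_i)+b\cdot Du_i$. Since $h=h_1-h_2$, we get, with $\sigma=\sigma_{T-t}$ and $\sigma'=\sigma_{T'-t}$,
\[
(z-\cR y)(t)=\Big(\E\Big[DP_\sigma\phi-DP_{\sigma'}\phi-\int_\sigma^{\sigma'}DP_rh_2(t+S_r)\,dr\Big],\ 0\Big).
\]
By \eqref{eq:p1} and \eqref{eq:p3}, this is bounded by $C\,\E e^{-\omega\sigma}=Ce_\omega(T-t)$. Apply Proposition \ref{pr:main} with $w=e_\gamma(T-t)$.
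\end{proof}

For $\tau=0$ we have $e_\gamma(t)\to e^{-\gamma t}$ as $\alpha\uparrow1$, so the first bound turns into the classical exponential one.

From now on $\alpha$ and $\tau$ are fixed, and constants may depend on everything except $t$ and $T$. We assume in addition that, for some $\theta\in(0,1]$:
\begin{itemize}
\item[(H3)] $H_{pp}$ is locally $\theta$-H\"older in $p$, uniformly in $x$.
\item[(F4)] There is a linear operator $f'$, bounded on $L^2$ and on $L^\infty$, such that on $L^\infty$-bounded subsets of $\cK$
\[
\|f[m]-f[\bar m]-f'(m-\bar m)\|_\infty\le C\|m-\bar m\|_\infty^{1+\theta}.
\]
\end{itemize}
Since $\bar m>0$, (F2) implies $\la f'\mu,\mu\ra\ge0$ for bounded $\mu$ of zero mean. Set
\[
A=-\Delta+H_p(x,D\bar u)\cdot D,\qquad\Sigma=\bar mH_{pp}(x,D\bar u),\qquad\cB(p,\mu)=(\Sigma p,f'\mu).
\]
For bounded $\psi,\eta$ with $\la\eta,1\ra=0$, consider the linearized ergodic system
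\begin{equation}\label{eq:corr}
\kappa+Av=f'\mu+\psi,\qquad A^*\mu-\diver(\Sigma Dv)=\eta,\qquad\la v,1\ra=\la\mu,1\ra=0,
\end{equation}
in the unknowns $(v,\mu,\kappa)\in W^{1,\infty}\times L^\infty\times\R$. For $\alpha=1$, a system of this type selects the vanishing discount limit \cite{cp}.

\begin{lemma}\label{le:corr}
System \eqref{eq:corr} has a unique solution, and $\kappa=\la f'\mu+\psi,\bar m\ra$. If $\psi=0$ and $\eta\ne0$, then $\mu\ne0$. If $\eta=0$ and $\psi$ is not constant, then $Dv\ne0$.
\end{lemma}
\begin{proof}
By \eqref{eq:p1} and \eqref{eq:p3} we may define
\[
\cR_\infty(G,h)=\int_0^\infty\big(De^{-rA}h,\ e^{-rA^*}\diver G\big)\,dr,\qquad X=\int_0^\infty\big(De^{-rA}\psi,\ e^{-rA^*}\eta\big)\,dr .
\]
Thus $\cR_\infty(G,h)=(Dv,\mu)$, where $Av=h-\la h,\bar m\ra$, $A^*\mu=\diver G$ and $\la\mu,1\ra=0$. System \eqref{eq:corr} is equivalent to the formula for $\kappa$ together with
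\begin{equation}\label{eq:fred}
Z-\cR_\infty\cB Z=X,\qquad Z=(Dv,\mu).
\end{equation}
The operator $\cR_\infty$ maps $L^\infty$ into $W^{1,q}$ for all $q<\infty$, so it is compact on $L^\infty$. If $X=0$, testing the two equations with $\mu$ and $v$ gives $\la f'\mu,\mu\ra+\la\Sigma Dv,Dv\ra=0$. Since $\Sigma\ge0$, we get $\Sigma Dv=0$, then $\mu=0$, then $Dv=0$. By the Fredholm alternative, $I-\cR_\infty\cB$ is invertible on $L^\infty$.

If $\psi=0$ and $\mu=0$, then $Dv=0$ and so $\eta=0$. If $\eta=0$ and $Dv=0$, then $\mu=0$ and so $\psi=\kappa$.
\end{proof}

We denote by $(v_0,\mu_0,\kappa_0)$ the solution for $(\psi,\eta)=(0,m_0-\bar m)$, and by $(v_1,\mu_1,\kappa_1)$ the solution for $(\psi,\eta)=(\phi-\bar u,0)$. We write $Z_i=(Dv_i,\mu_i)$, and $X_i$ for the corresponding right hand sides of \eqref{eq:fred}. None of these objects depends on $\alpha$ or $\tau$. We also set
\[
a=\min\{k,1\},\qquad[t]=1+\min\{t,T-t\},\qquad\alpha'=(1+\theta)\alpha .
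\]

\begin{theorem}\label{th:exp}
For $0<t<T$,
\begin{equation}\label{eq:exp}
\|z^T(t)-a(t)Z_0-a(T-t)Z_1\|_\infty\le C[t]^{-\alpha'} .
\end{equation}
Hence \eqref{eq:i1} holds in $L^\infty(\T^d)$. Unless $m_0=\bar m$ and $D\phi=D\bar u$, the coefficient of $T^{-\alpha}$ in \eqref{eq:i1} vanishes for at most one $\xi\in(0,1)$.
\end{theorem}
\begin{proof}
Let $\chi$ be the restriction of $k$ or of $a$ to $(0,T)$, extended by zero. We claim that
\begin{equation}\label{eq:osc}
\int|\chi(t+s)-\chi(t)|\,\nu(ds)\le C[t]^{-2\alpha},\qquad4\le t<T .
\end{equation}
By \eqref{eq:tail}, the shifts with $t+s\ge T$ contribute at most $Ct^{-\alpha}(1+T-t)^{-\alpha}$. For the other shifts with $s\ge-t/2$, the integrand is at most $Ct^{-\alpha}\min\{1,|s|/t\}$, which contributes $Ct^{-2\alpha}$. On $\{s<-t/2\}$, $\nu$ has mass at most $Ct^{-\alpha}$ and density at most $Ct^{-1-\alpha}$. This set contributes at most $Ct^{-2\alpha}+Ct^{-1-\alpha}\int_0^tk\le Ct^{-2\alpha}$. The claim is proved.

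Let $z=z^T$, and let $y$ be given by \eqref{eq:y}, the second solution being the stationary one. The drift is now independent of time, so $P_r=e^{-rA}$ and $Q_r=e^{-rA^*}$. By \eqref{eq:rep} and the formula for the law of $\sigma_t$,
\[
(z-\cR y)(t)=\int_0^\infty\Big(\E[k(T-t-S_r)]\,De^{-rA}(\phi-\bar u),\ \E[k(t-S_r)]\,e^{-rA^*}(m_0-\bar m)\Big)dr .
\]
We use \eqref{eq:p3}, the inequality $e^{-2\omega r}\le Cr^{-1/2}e^{-\omega r}$, and \eqref{eq:osc} at the times $t$ and $T-t$. For $4\le t\le T-4$, where $a=k$ at both times, this gives in $L^\infty(\T^d)$
\[
(z-\cR y)(t)=a(t)X_0+a(T-t)X_1+O([t]^{-2\alpha}).
\]
Set $\tilde z=a(t)Z_0+a(T-t)Z_1$. In the same way, \eqref{eq:rep}, \eqref{eq:p1} and \eqref{eq:osc} give $\cR\cB\tilde z(t)=\cR_\infty\cB\tilde z(t)+O([t]^{-2\alpha})$. So, by \eqref{eq:fred},
\[
(\tilde z-\cR\cB\tilde z)(t)=a(t)X_0+a(T-t)X_1+O([t]^{-2\alpha}).
\]
Both expansions extend to all $t\in(0,T)$, because every term is bounded.

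By (H3), (F4), Proposition \ref{pr:turn} and Lemma \ref{le:kernel}(ii),
\begin{equation}\label{eq:rem}
\|y(t)-\cB z(t)\|_\infty\le C\|z(t)\|_\infty^{1+\theta}\le C[t]^{-\alpha'}.
\end{equation}
Since $\alpha'\le2\alpha<1+\alpha$, Lemma \ref{le:weights}(ii) provides an $\eps_0$-slow weight $w=(L+\hat t)^{-\alpha'}+(L+T-\hat t)^{-\alpha'}$, which is comparable with $[t]^{-\alpha'}$. By \eqref{eq:dom}, \eqref{eq:rem} and slowness, $\cR(y-\cB z)=O(w)$. The difference $\zeta=z-\tilde z$ therefore satisfies
\[
\zeta-\cR\cB\zeta=(z-\cR y)-(\tilde z-\cR\cB\tilde z)+\cR(y-\cB z)=O(w).
\]
The pair $(\cB\zeta,\zeta)$ is admissible with $b'=0$, if $K$ was chosen large enough. Indeed $|\Sigma p|^2\le C\,\Sigma p\cdot p$, and the second component of $\zeta$ has zero mean. Proposition \ref{pr:main} gives \eqref{eq:exp}.

Formula \eqref{eq:i1} follows because $T^\alpha a(\xi T)\to k_\alpha(\xi)$. The ratio $k_\alpha(\xi)/k_\alpha(1-\xi)$ is strictly monotone, so a coefficient vanishing at two values of $\xi$ forces $Z_0=Z_1=0$. By Lemma \ref{le:corr}, this means $m_0=\bar m$ and $D\phi=D\bar u$.
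\end{proof}

\subsection{The value function}
By Theorem \ref{th:exp}, the initial density perturbs the mean running cost at time $t$ by $\kappa_0k(t)$. The backward equation integrates this perturbation against a kernel of order $t^{\alpha-1}$. The product is of order $1/t$ for every $\alpha$, and this produces the logarithm.

\begin{theorem}\label{th:value}
As $T\to\infty$, the following limits hold uniformly in $x$.
\begin{enumerate}
\item[(i)] For each fixed $t\ge0$,
\[
u^T(x,t)-\frac{\bar\lambda\,T^\alpha}{\Gamma(1+\alpha)}-\kappa_0\frac{\sin\pi\alpha}\pi\log T
\]
converges to a finite limit $u^\infty(x,t)$.
\item[(ii)] For each $\xi\in(0,1)$,
\[
u^T(x,\xi T)-\frac{\bar\lambda\,(1-\xi)^\alpha T^\alpha}{\Gamma(1+\alpha)}\ \longrightarrow\ \bar u(x)+\kappa_1+\kappa_0\frac{\sin\pi\alpha}\pi\int_\xi^1(1-r)^{\alpha-1}\frac{dr}r .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $v=u^T-\bar u-\bar\lambda\Theta(T-t)$. By Proposition \ref{pr:turn}, $Dv(t)$ converges uniformly in case (i) and tends to zero in case (ii). By Lemma \ref{le:kernel}(v), $\bar\lambda\Theta(T-t)$ differs by $o(1)$ from the power of $T$ subtracted in the statement. It is thus enough to study $\la v(t),\bar m\ra$.

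We have $\bD v+Av=h^T$, with $h^T$ as in \eqref{eq:y}. Since $A^*\bar m=0$, formula \eqref{eq:rep} gives
\begin{equation}\label{eq:mean}
\la v(t),\bar m\ra=\la\phi-\bar u,\bar m\ra+\int_{[0,T-t)}\la h^T(t+s),\bar m\ra\,\rho_0(ds).
\end{equation}
By \eqref{eq:exp} and \eqref{eq:rem},
\[
\la h^T(t),\bar m\ra=\kappa_0\,a(t)+\la f'\mu_1,\bar m\ra\,a(T-t)+\eps^T(t),\qquad|\eps^T(t)|\le C[t]^{-\alpha'} .
\]
We insert the three terms in \eqref{eq:mean} in turn, using the following fact:
\begin{equation}\label{eq:small}
\rho_0*\chi(t)\to0\ \text{ as }t\to\infty,\quad\text{if $\chi$ is locally integrable and $\chi=o(k)$ at infinity.}
\end{equation}
Indeed, for any $\eps>0$, $|\chi|$ is at most $\eps k$ plus an integrable function with compact support. Moreover $\rho_0*k=1$, and the density of $\rho_0$ tends to zero.

\emph{The terminal term.} By \eqref{eq:small} with $\chi=k-a$, we have $\rho_0*a(T-t)\to1$. Together with the first term of \eqref{eq:mean}, this contributes $\la f'\mu_1+\phi-\bar u,\bar m\ra=\kappa_1$ in the limit.

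\emph{The remainder.} The part of its integral where $t+s>T/2$ tends to zero, by \eqref{eq:small} with $\chi=(1+\hat t)^{-\alpha'}$. On the other part the integrand is bounded by $C(1+t+s)^{-\alpha'}$. Since $\alpha'>\alpha$, Lemma \ref{le:kernel}(ii) gives
\[
\int(1+t+s)^{-\alpha'}\rho_0(ds)\le C(1+t)^{\alpha-\alpha'}.
\]
In case (ii) this tends to zero. In case (i), $\eps^T(t+s)$ converges for each $s$ by Proposition \ref{pr:turn}, so the integral has a finite limit by dominated convergence.

\emph{The initial term.} Let $I_T(t)=\int_{[0,T-t)}a(t+s)\rho_0(ds)$, and recall that $\Gamma(\alpha)\Gamma(1-\alpha)=\pi/\sin\pi\alpha$. For fixed $t$, Lemma \ref{le:kernel}(v) shows that the product of $a(t+s)$ and the density of $\rho_0$ is $\sin(\pi\alpha)/(\pi s)+O(s^{-2})$. Hence $I_T(t)-\pi^{-1}\sin(\pi\alpha)\log T$ converges, which proves (i). In case (ii), rescaling $s$ by $T$ and using (v) again,
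\[
I_T(\xi T)\to\frac{\sin\pi\alpha}\pi\int_0^{1-\xi}(\xi+s)^{-\alpha}s^{\alpha-1}ds .
\]
The substitution $r=\xi/(\xi+s)$ gives the stated integral.
\end{proof}

\begin{proposition}\label{pr:kappa}
The affine function $m_0\mapsto\kappa_0$ vanishes identically on $\cK$ if and only if $(f')^*\bar m$ is constant.
\end{proposition}
\begin{proof}
We have $\kappa_0=\la\mu_0,(f')^*\bar m\ra$. It therefore suffices to show that the multiples of the correctors $\mu_0$ are dense among the $L^2$ functions of zero mean.

Let $\mu$ be smooth with zero mean, and solve $\kappa+Av=f'\mu$. Then $A^*\mu-\diver(\Sigma Dv)=\diver G$ for a continuous field $G$, so $(Dv,\mu)$ solves \eqref{eq:fred} with $X=\cR_\infty(G,0)$. Approximate $G$ uniformly by smooth fields $G_n$. Since $I-\cR_\infty\cB$ is invertible, the solutions $\mu_n$ of \eqref{eq:corr} with $(\psi,\eta)=(0,\diver G_n)$ converge uniformly to $\mu$. Finally $m_0=\bar m+\eps_n\diver G_n$ belongs to $\cK$ for small $\eps_n>0$, and its corrector is $\eps_n\mu_n$.
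\end{proof}

\subsection{The optimal cost}
Assume that $f$ has a primitive $\cF:\cK\to\R$, in the sense that
\[
\cF(m')-\cF(m)=\int_0^1\la f[m+s(m'-m)],m'-m\ra\,ds .
\]
Let $H^*(x,b)=\sup_p\{b\cdot p-H(x,p)\}$ and
\[
J_T(m_0,\phi)=\inf_b\int_0^T\Big(\la H^*(\cdot,b),m^b\ra+\cF(m^b)+k(T-t)\la\phi,m^b\ra\Big)dt .
\]
The infimum is over bounded fields $b$, and $m^b$ solves $\cD m-\Delta m-\diver(bm)=0$, $m(0)=m_0$. For $\tau=0$ the last term integrates to the terminal cost $\la\phi,I^{1-\alpha}m^b(T)\ra$, with $I^{1-\alpha}$ the Riemann-Liouville integral.

\begin{theorem}\label{th:cost}
Let $m_0,m_0'\in\cK$ have correctors $\mu_0,\mu_0'$, and let $\phi,\phi'$ be Lipschitz. Then \eqref{eq:i3} holds. Its left hand side tends to zero for all such data if and only if $\alpha>1/2$. For any $m_0\ne m_0'$ there are $\phi,\phi'$ for which it has a finite nonzero limit if $\alpha=1/2$, and is unbounded if $\alpha<1/2$.
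\end{theorem}
\begin{proof}
We first verify that the solution $(u,m)$ of \eqref{eq:sys} is optimal. For any control $b$, identity \eqref{eq:dual} with zero drift, $v=u$, $\mu=m^b$ and $G=bm^b$ reads
\[
\int_0^T\la m^b,\ f[m]-H(\cdot,Du)+b\cdot Du+k(T-t)\phi\ra\,dt=\int_0^Tk(t)\la u,m_0\ra\,dt .
\]
We have $H^*(x,b)\ge b\cdot Du-H(x,Du)$, and $\cF(m^b)\ge\cF(m)+\la f[m],m^b-m\ra$ by (F2). So the cost of $b$ is at least
\[
\int_0^T\big(k(t)\la u,m_0\ra+\cF(m)-\la f[m],m\ra\big)\,dt,
\]
with equality for $b=H_p(x,Du)$.

Let $\phi_s=\phi'+s(\phi-\phi')$, and let $m^{(s)}$, $m'^{(s)}$ be the optimal densities for $(m_0,\phi_s)$ and $(m_0',\phi_s)$. The function $s\mapsto J_T(m_0,\phi_s)$ is an infimum of affine functions, hence concave. By optimality it has the supergradient $\int_0^Tk(T-t)\la\phi-\phi',m^{(s)}\ra dt$. The same holds for $m_0'$. So the left hand side of \eqref{eq:i3} equals
\[
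T^{1-2\alpha}\int_0^1\!\!\int_0^1T^\alpha k\big((1-\xi)T\big)\ \big\la\phi-\phi',\ T^\alpha(m^{(s)}-m'^{(s)})(\xi T)\big\ra\,d\xi\,ds .
\]
The two densities have the same terminal datum. Theorem \ref{th:stab} therefore bounds the integrand by $C(1-\xi)^{-\alpha}\xi^{-\alpha}$, and the terms $Z_1$ in Theorem \ref{th:exp} cancel. The integrand thus converges to $k_\alpha(1-\xi)k_\alpha(\xi)\la\phi-\phi',\mu_0-\mu_0'\ra$. Since $k_\alpha*k_\alpha(1)=1/\Gamma(2-2\alpha)$, dominated convergence gives \eqref{eq:i3}.

If $m_0\ne m_0'$, then $\mu_0\ne\mu_0'$ by Lemma \ref{le:corr}. The integral in \eqref{eq:i3} is then nonzero for some smooth $\phi-\phi'$.
\end{proof}

\section{Examples}\label{sec:ex}
Let $H(x,p)=|p|^\beta/\beta+c(x)$, with $\beta\ge2$ and $c$ H\"older continuous. Then (H1)--(H3) hold, with $\theta=\beta-2$ if $2<\beta<3$ and $\theta=1$ otherwise.

\textbf{Example 1.} Let $f[m]=V*m$, where $V$ is smooth and even and all its Fourier coefficients $\widehat V(j)$ are positive. Assumptions (F1)--(F4) hold, and $(f')^*\bar m=V*\bar m$ is constant only if $\bar m\equiv1$. In that case $\diver(|D\bar u|^{\beta-2}D\bar u)=0$, so $\bar u$ is constant, and then $c$ is constant by \eqref{eq:erg}. Hence, for \emph{every} nonconstant $c$, the logarithm in \eqref{eq:i2} is present for all $m_0$ outside a proper affine hyperplane through $\bar m$. Its coefficient takes both signs.

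\textbf{Example 2.} Let $f[m]=F(x,m(x))$, with $F$ bounded, $C^2$ and nondecreasing in $m$. The logarithm is absent for all $m_0$ exactly when $\bar m\,F_m(x,\bar m)$ is constant. For instance, it is absent when $F$ does not depend on $m$. It is thus a joint effect of memory and interaction.

\textbf{Example 3.} In Example 1 take $\beta=2$ and $c=0$. Then $\bar m=1$, $\bar u=0$, and \eqref{eq:corr} is diagonal in Fourier variables. For $j\ne0$, Theorem \ref{th:exp} gives
\[
T^\alpha\,\widehat{m^T}(j,\xi T)\ \longrightarrow\ \frac{\xi^{-\alpha}\,\widehat{m_0}(j)-(1-\xi)^{-\alpha}\,\widehat\phi(j)}{\Gamma(1-\alpha)\big(4\pi^2|j|^2+\widehat V(j)\big)} .
\]
The limit is linear in the data, however large they are. Its values at two different $\xi$ determine $m_0$ and $D\phi$.

\section{Discussion}\label{sec:disc}
The L1 scheme reproduces the coefficients in \eqref{eq:i1}--\eqref{eq:i3} without any refinement of the step. The reason is that, with the pairing of \cite{cdt}, it is itself a system of the form \eqref{eq:mfg}, for a kernel with the same tail. The function $u^\infty$ involves the initial layer, and we do not claim that it is independent of $\tau$.

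We have not treated the discretization in space, which would require versions of \eqref{eq:p1}--\eqref{eq:p3} and of the gradient bound that are uniform in the mesh. Unbounded couplings such as $f[m]=m$ are also outside our assumptions. The proof of Theorem \ref{th:stab} applies to them, but we lack bounds on the solution that are uniform in $T$. Finally, the first order systems simulated in \cite{cdt} would need a different argument, since ours relies on the mixing provided by the Laplacian.

\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma \ref{le:kernel}]
The Laplace exponent of $S$ is $\Phi(\xi)=\xi\int_0^\infty e^{-\xi t}k(t)\,dt$, and the Laplace transform of $\rho_\lambda$ is $1/(\lambda+\Phi)$.

(i) The first identity follows by taking transforms. The scalar problem reads $(k+\lambda)*y=1*(g+ky_0)$, and convolution with $\rho_\lambda$ solves it uniquely. Next, $\lambda\rho_\lambda([0,t])=\lambda\E\int_0^{\sigma_t}e^{-\lambda r}dr=1-e_\lambda(t)$. Hence
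\[
e_\lambda(t)=\rho_\lambda*k(t)=\int_0^\infty e^{-\lambda r}\,\E[k(t-S_r)]\,dr,
\]
which identifies the law of $\sigma_t$.

(ii) We have $e^{-\xi\tau}\xi^\alpha\le\Phi(\xi)\le\xi^\alpha$. The upper bound is Chebyshev's integral inequality on each cell. The lower bound holds because $e^{-\xi t}$ varies by a factor $e^{\xi\tau}$ on a cell. Taking $\xi=1/t$, we obtain $\Theta(t)\le e/\Phi(1/t)\le8t^\alpha$ for $t\ge\tau$, and
\[
e_\lambda(t)=\lambda\rho_\lambda((t,\infty))\le2\lambda\int(1-e^{-s/t})\,\rho_\lambda(ds)=\frac{2\Phi(1/t)}{\lambda+\Phi(1/t)}\le\frac{2t^{-\alpha}}\lambda .
\]

(iii) Since $S_{\sigma_t}\ge t$, the strong Markov property shows that $\sigma_{t+s}$ is at most $\sigma_t$ plus an independent copy of $\sigma_s$.

(iv) For $\tau=0$ the density is $-e_\lambda'/\lambda$, or $t^{\alpha-1}/\Gamma(\alpha)$ if $\lambda=0$, and $t\mapsto E_\alpha(-\lambda t^\alpha)$ is completely monotone. For $\tau>0$,
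\[
(1-\zeta)\sum_{j\ge0}\rho_\lambda(\{j\tau\})\,\zeta^j=\Big(\sum_{j\ge0}(\lambda+k^j)\,\zeta^j\Big)^{-1}.
\]
The sequence $\lambda+k^j$ is log-convex, since sums and averages preserve log-convexity. Kaluza's theorem \cite{kal} states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the first. This proves (iv).

(v) Only $\tau>0$ needs a proof. The generating function of $\rho_0(\{j\tau\})$ is $1/\Psi$, where
\[
\Psi(\zeta)=\sum_{j\ge1}(k^{j-1}-k^j)(1-\zeta^j)=\frac{(1-\zeta)^2}{\Gamma(2-\alpha)\tau^\alpha\zeta}\sum_{j\ge1}j^{1-\alpha}\zeta^j .
\]
The last series extends analytically to $\mathbb C\setminus[1,\infty)$. As $\zeta\to1$ with $|\arg(\zeta-1)|>\pi/4$, it equals $\Gamma(2-\alpha)(-\log\zeta)^{\alpha-2}+O(1)$ \cite[Chapter VI]{fs}. The first expression shows that $\operatorname{Re}\Psi>0$ for $|\zeta|\le1$, $\zeta\ne1$. So, for some $\eps>0$, $1/\Psi$ is analytic in $\{|\zeta|<1+\eps,\ |\arg(\zeta-1)|>\pi/4\}$, and there
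\[
1/\Psi(\zeta)=\tau^\alpha(1-\zeta)^{-\alpha}+O(|1-\zeta|^{1-\alpha}).
\]
By the transfer theorem \cite[Theorem VI.3]{fs}, a function which is analytic in such a domain and is $O(|1-\zeta|^{-s})$ has Taylor coefficients $O(j^{s-1})$. Applying it to the remainders in $1/\Psi$ and $1/((1-\zeta)\Psi)$ gives (v).
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:rep}]
For $b=0$, apply Lemma \ref{le:kernel}(i) to each Fourier mode. This gives existence, uniqueness and \eqref{eq:rep}, and Fubini's theorem gives \eqref{eq:dual}.

For general $b$, define $v$ by \eqref{eq:rep}. It is bounded with bounded gradient, by the maximum principle, \eqref{eq:p1} and \eqref{eq:p3}. With $\sigma=\sigma_{T-t}$ we have $v(t)=\E Y(0)$, where for each path
\[
-\partial_rY-\Delta Y+b(t+S_r)\cdot DY=h(t+S_r)\quad\text{on }(0,\sigma),\qquad Y(\sigma)=\psi .
\]
Duhamel's formula reads
\[
Y(0)=e^{\sigma\Delta}\psi+\int_0^\sigma e^{r\Delta}\big(h(t+S_r)-b(t+S_r)\cdot DY(r)\big)\,dr .
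\]
By the Markov property, on $\{r<\sigma\}$ the conditional expectation of $DY(r)$ given the path up to time $r$ is $Dv(t+S_r)$. Taking expectations, we see that $v$ solves the problem with zero drift and source $h-b\cdot Dv$. In the same way $\mu$ solves the problem with zero drift and flux $G+b\mu$. Identity \eqref{eq:dual} follows from the case $b=0$, since the two terms containing $b$ cancel.

It remains to prove uniqueness. For $\tau>0$ it follows step by step, because $k^0-\Delta+b\cdot D$ and its adjoint are invertible. For $\tau=0$, let $\mu$ be a solution with $G=\eta=0$. The formula for zero drift gives
\[
\|\mu(t)\|_\infty\le C\int_0^\infty r^{-1/2}\,\E\|\mu(t-S_r)\|_\infty\,dr .
\]
Since $\E e^{-\xi S_r}=e^{-r\xi^\alpha}$, the number $n=\sup_te^{-\xi t}\|\mu(t)\|_\infty$ satisfies $n\le C\xi^{-\alpha/2}n$. So $n=0$ for large $\xi$. The same argument applies to $Dv$ after time reversal, and then $v=0$ by the case $b=0$.
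\end{proof}

\begin{thebibliography}{99}
\bibitem{ar} D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968), 607--694.
\bibitem{cdt} F. Camilli, S. Duisembay, Q. Tang, Approximation of an optimal control problem for the time-fractional Fokker-Planck equation, arXiv:2006.03518.
\bibitem{cllp} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, A. Porretta, Long time average of mean field games with a nonlocal coupling, SIAM J. Control Optim. 51 (2013), 3558--3591.
\bibitem{cp} P. Cardaliaguet, A. Porretta, Long time behavior of the master equation in mean field game theory, Anal. PDE 12 (2019), 1397--1453.
\bibitem{cip} M. Cirant, A. Porretta, Long time behaviour and turnpike solutions in mildly non-monotone mean field games, arXiv:2101.09965.
\bibitem{ejp} O. Ersland, E. R. Jakobsen, A. Porretta, Long time behaviour of Mean Field Games with fractional diffusion, arXiv:2505.06183.
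\bibitem{fs} P. Flajolet, R. Sedgewick, Analytic Combinatorics, Cambridge University Press, 2009.
\bibitem{gss} L. Gr\"une, M. Schaller, A. Schiela, Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations, J. Differential Equations 268 (2020), 7311--7341.
\bibitem{il} H. Ishii, P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, J. Differential Equations 83 (1990), 26--78.
\bibitem{jaf} S. Jaffard, Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 7 (1990), 461--476.
\bibitem{kal} T. Kaluza, \"Uber die Koeffizienten reziproker Potenzreihen, Math. Z. 28 (1928), 161--170.
\bibitem{kol} V. N. Kolokoltsov, Chronological operator-valued Feynman-Kac formulae for generalized fractional evolutions, arXiv:1705.08157.
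\bibitem{ll} J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007), 229--260.
\bibitem{lty} O. Ley, E. Topp, M. Yangari, Some results for the large time behavior of Hamilton-Jacobi equations with Caputo time derivative, arXiv:1906.06625.
\bibitem{sj} J. Sj\"ostrand, Wiener type algebras of pseudodifferential operators, S\'eminaire \'Equations aux D\'eriv\'ees Partielles 1994--1995, \'Ecole Polytechnique, Exp. IV.
\bibitem{tang} Q. Tang, On an optimal control problem of time-fractional advection-diffusion equation, Discrete Contin. Dyn. Syst. Ser. B 25 (2020), 761--779.
\bibitem{tc} Q. Tang, F. Camilli, Variational time-fractional Mean Field Games, arXiv:1812.05431.
\bibitem{tz} E. Tr\'elat, E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.
\bibitem{vz} V. Vergara, R. Zacher, Optimal decay estimates for time-fractional and other nonlocal subdiffusion equations via energy methods, SIAM J. Math. Anal. 47 (2015), 210--239.
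\bibitem{ws} D. Wang, M. Stynes, Optimal long-time decay rate of solutions of complete monotonicity-preserving schemes for nonlinear time-fractional evolutionary equations, arXiv:2204.04673.
\end{thebibliography}
\end{document}
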